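# A Sharp Threshold for Wavelength Assignment in WDM Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a family of paths in a ring uses every edge at most $L$ times, and that paths sharing an edge must receive different colors (wavelengths). It is *NP*-complete to decide whether $k$ colors suffice, although $2L-1$ colors always do. We show that the problem becomes tractable at $k=3L/2$. If $k>3L/2$, the paths are $k$-colorable exactly when their fractional chromatic number $\chi^*$ is at most $k$, and a coloring can then be found in polynomial time. Hence every family of circular arcs satisfies
$$\chi\le\max\{\lceil\chi^*\rceil,\ \lfloor 3L/2\rfloor+1\},$$
an analogue of the Goldberg–Seymour theorem on edge coloring. The second term is best possible up to an additive constant, and for every fixed $\gamma<3/2$ the problem remains *NP*-complete when $k\ge\gamma L$.

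As an application, we obtain a polynomial-time approximation scheme for selecting, routing and coloring requests of maximum total profit in an undirected ring, provided that every edge capacity is less than $2k/3$. For arbitrary capacities this gives a $(3/2+\varepsilon)$-approximation algorithm.

**Keywords:** path coloring, circular-arc graph, fractional coloring, routing, approximation scheme

## 1. Introduction

A connection in a wavelength division multiplexing (WDM) network needs a unit of capacity on each of its edges, and it needs one wavelength that is free on all of them. Li, Li, Wang and Zhao (2005) treated these as separate resources. In their model the network has $k$ wavelengths, each edge has its own capacity, and one looks for a most profitable set of requests that respects both limits. They gave an exact algorithm for chains and a 2-approximation algorithm for rings.

On a chain the two limits coincide, because paths of load $L$ can be colored with $L$ colors. On a ring as many as $2L-1$ colors may be needed (Tucker, 1975), and the coloring problem is *NP*-complete (Garey et al., 1980). This raises a question about the model: *by how much must the number of wavelengths exceed the capacity before the wavelength constraint becomes tractable?* A factor of 2 removes the constraint altogether. We show that the answer is $3/2$.

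Paths in a ring are circular arcs, and much is known about coloring them. Tucker (1975) showed that $3L/2$ colors suffice if no three arcs cover the circle, and Valencia-Pabon (2003) improved this bound when more arcs are needed for a cover. Karapetian (1980) bounded the chromatic number by $3/2$ times the clique number, which may itself be $2L-1$. Kumar (1998) gave a randomized algorithm with asymptotic ratio $1+1/e$ for instances with a large optimum. Exact polynomial algorithms are known for proper families, in which no arc contains another (Orlin et al., 1981), and for families whose intersection graph is perfect (Chen et al., 2005). The result closest to ours is that of Niessen and Kind (2000): for proper families, the chromatic number is the fractional chromatic number rounded up. We make no assumption on the shapes of the arcs.

For the selection problem with unit profits and no separate capacities, the ratio $e/(e-1)$ of Wan and Liu (1998) was lowered to $3/2$ by Nomikos et al. (2003) and to $4/3$ by Caragiannis (2009), who also studied profits on prescribed paths. Adamy et al. (2002) solved the case of unit profits, capacities and prescribed paths when there is no wavelength constraint.

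We use the following notation. The ring has $n\ge3$ nodes and edges $e_j=(j,j+1)$, with indices taken modulo $n$. For integers $s\le t\le s+n$, put $[s,t]=\{e_s,\dots,e_{t-1}\}$. This set is a *path* if $1\le t-s\le n-1$. It then starts at $s$, ends at $t$, and has *last edge* $e_{t-1}$. The complement $\bar P$ of a path $P$ is again a path. Paths *meet* if they share an edge and are *disjoint* otherwise; "three disjoint paths" means three pairwise disjoint paths.

A *family* $\mathcal P$ is a multiset of paths, and $f(\mathcal P)=\sum_{P\in\mathcal P}f(P)$ for any function $f$ on paths. The *load* of an edge is the number of members containing it, and the load of $\mathcal P$ is the largest edge load. The chromatic number $\chi(\mathcal P)$ is the least number of sets of disjoint members that cover $\mathcal P$. Its linear relaxation is $\chi^*(\mathcal P)$.

We consider two problems.

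**Coloring Paths in Rings (CPR)**

INSTANCE: a ring, a family $\mathcal P$ of load $L$, and an integer $k$;

QUESTION: Find a $k$-coloring of $\mathcal P$, or report that none exists.

**Maximizing Profits in Rings (MPR)**

INSTANCE: a ring with a positive integer capacity $c_j$ on each edge $e_j$, an integer $k$, and $m$ requests, each a pair of nodes with a positive rational profit;

QUESTION: Select requests of maximum total profit, and one of the two routes for each, so that the routes are $k$-colorable and each $e_j$ has load at most $c_j$.

Our main result (Theorem 6) solves CPR in polynomial time whenever $k>3L/2$. In this range a family fails to be $k$-colorable only if it has a subfamily that fails and contains no three disjoint paths. Coloring such a subfamily is a matching problem. The resulting bound on $\chi$ has the form of the Goldberg–Seymour bound $\chi'\le\max\{\lceil\chi'^*\rceil,\Delta+1\}$ for multigraphs (Chen et al., 2019).

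Section 2 proves this result. Section 3 derives a polynomial-time approximation scheme for MPR when all capacities are less than $2k/3$. Section 4 shows that the factor $3/2$ in the main result cannot be lowered, and Section 5 concludes.

## 2. An exact algorithm for coloring in rings

The algorithm merges consecutive paths for as long as the family stays fractionally $k$-colorable, and then colors what remains with at most two paths per color. The plan follows the splitting-off method for edge connectivity (see Mader, 1978), in which one uncrosses the tight constraints that prevent a reduction. Here both the uncrossing and the final count depend on a probability distribution on the edges, constructed in Lemma 3.

### 2.1. Weightings

**Definition 1.** A *weighting* is a function $\psi$ from the set of all paths of the ring to $\{0,1,2\}$ that is monotone under inclusion and satisfies $\psi(P)+\psi(\bar P)=2$. Its *support* is the set of paths of positive weight. It is *valid* if its support contains no three disjoint paths. We write $\Psi(\mathcal P)$ for the maximum of $\psi(\mathcal P)$ over all valid weightings.

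For example, giving weight 2 to the paths through a fixed edge and weight 0 to the others is a valid weighting. If $P$ and $Q$ are disjoint, then $P\subseteq\bar Q$, so every weighting has $\psi(P)+\psi(Q)\le2$. A valid weighting therefore gives total weight at most 2 to every color class, and
$$\Psi(\mathcal P)\le2\chi^*(\mathcal P)\le2\chi(\mathcal P).\tag{1}$$

For weightings $\varphi$ and $\psi$, define two functions pointwise by the following table.

| $\varphi+\psi$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\varphi\vee\psi$ | 0 | 1 | 1 | 1 | 2 |
| $\varphi\wedge\psi$ | 0 | 0 | 1 | 2 | 2 |

**Lemma 1.** *The functions $\varphi\vee\psi$ and $\varphi\wedge\psi$ are weightings with sum $\varphi+\psi$, and the support of $\varphi\vee\psi$ is the union of the two supports. If $\varphi$ is valid, then so is $\varphi\wedge\psi$, and hence*
$$(\varphi\vee\psi)(\mathcal P)\ge\varphi(\mathcal P)+\psi(\mathcal P)-\Psi(\mathcal P).$$

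**Proof:** The first sentence follows from the table. On three disjoint paths, $\psi$ sums to at most 3 and a valid $\varphi$ sums to at most 2. So one of the three has $\varphi+\psi\le1$ and lies outside the support of $\varphi\wedge\psi$. □

**Lemma 2.** *If $\psi(\mathcal P)\le2k$ for every weighting $\psi$, valid or not, then $\mathcal P$ has a $k$-coloring with at most two paths of each color.*

**Proof:** Let $D$ be the graph on $\mathcal P$ in which disjoint paths are adjacent. We use a standard form of the Tutte–Berge theorem (Lovász and Plummer, 1986). There is a set $S$ such that every component of $D-S$ is factor-critical, and the number of vertices missed by a maximum matching is the number of these components minus $|S|$. A maximum matching therefore gives a coloring with $\sum_C(|C|+1)/2$ colors, where $C$ ranges over the components.

Suppose that one component contains disjoint paths $A$ and $B$. A path in any other component meets both, so it contains the last edge of $A$ or the last edge of $B$. That other component is thus bipartite, and being factor-critical it is a single vertex.

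So $\mathcal P-S$ consists of a set $\mathcal K$ of isolated vertices and a set $\mathcal H$ that is empty or is one odd component. The coloring uses $|\mathcal K|+\lceil|\mathcal H|/2\rceil$ colors. Give a path one unit of weight if it contains a member of $\mathcal K\cup\mathcal H$, and one unit if it meets every member. This defines a weighting $\psi$, and $2|\mathcal K|+|\mathcal H|\le\psi(\mathcal P)\le2k$. □

### 2.2. Constructing a distribution on the edges

For a probability distribution $\mu$ on the edges, let $\mu(P)$ be the mass of $P$. A family of load at most $L$ has $\mu(\mathcal P)\le L$. The next proof uses the familiar translation of circular constraints into shortest-path constraints, as in Bartholdi et al. (1980).

**Lemma 3.** *Let $y$ be a monotone function from paths to $[0,\infty]$, and put $y(\emptyset)=0$. Suppose that some three disjoint paths have $y>0$, but no three disjoint paths have $y=\infty$. Then there are $\lambda>0$ and a probability distribution $\mu$ such that*
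$$\mu[s-1,t]\le\tfrac13+\lambda\,y[s,t]\qquad\text{whenever }0\le t-s\le n-1\text{ and }y[s,t]<\infty,\tag{2}$$
*and the following hold.*

(i) *For every $t$, some $s$ gives equality in (2). We call such an $s$* tight *for $t$.*

(ii) *If $y(P)=\infty$, then $\mu(P)\ge\frac13$.*

(iii) *If $y(\bar P)<\infty$, then $\mu(P)\ge\frac23-\lambda y(\bar P)$.*

**Proof:** First, (2) has a solution for large $\lambda$. Take three disjoint paths with $y>0$ and put mass $1/3$ on the last edge of each. If $[s-1,t]$ contains two of these edges, then $[s,t]$ contains one of the three paths, so $y[s,t]>0$.

Second, (2) has no solution for $\lambda=0$. Suppose that $\mu$ is one. For each $t$, let $s\ge t-n+1$ be least with $y[s,t]<\infty$, and put $g(t)=s-1$. Then $\mu[g(t),t]\le1/3$. So $[g(t),t]$ is not the whole ring, and the choice of $s$ gives $y[g(t),t]=\infty$. Three successive paths of this form cannot be disjoint, whence $g^3(t)\le t-n-1$. Thus $3n$ successive paths make at least $n+1$ turns of the ring while their masses sum to at most $n$. This is impossible.

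Let $\lambda>0$ be the least value for which (2) has a solution. Write $\mu[s,t]=(t-s)/n+\pi(t)-\pi(s)$, where $\pi$ is a function on the nodes. The conditions $\mu\ge0$ and (2) become
$$\pi(t)\le\pi(t+1)+\frac1n,\qquad \pi(t)\le\pi(s-1)+\frac13+\lambda y[s,t]-\frac{t-s+1}{n}.$$
Regard each inequality $\pi(v)\le\pi(u)+w$ as an arc from $u$ to $v$ of cost $w$. This digraph is strongly connected and has no negative cycle. It has a cycle of cost zero, since otherwise $\lambda$ could be decreased. Let $\pi$ be the distance from a node of that cycle. Then all the inequalities hold, and every node has an entering arc that holds with equality.

An equality of the first kind at $t$ says that $\mu(e_t)=0$. So for each $t$ there is $t'\ge t$ with $\mu[t,t']=0$ and with some $s$ tight for $t'$. Since $\mu[s-1,t']\ge1/3$, we have $s\le t$. Now
$$\mu[s-1,t]=\mu[s-1,t']=\tfrac13+\lambda y[s,t']\ge\tfrac13+\lambda y[s,t],$$
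which proves (i).

For (ii), let $P=[r,t]$ and let $s$ be tight for $t$. Since $y[s,t]$ is finite, $s>r$, and so $P\supseteq[s-1,t]$. For (iii), apply (2) with $[s,t]=\bar P$. □

The first use of this distribution is to uncross weightings whose values exceed $3L$.

**Lemma 4.** *Let $\mathcal P$ have load at most $L$, and let $\varphi$ and $\psi$ be valid weightings with $\varphi(\mathcal P)+\psi(\mathcal P)>6L$ and $(\varphi\vee\psi)(\mathcal P)>3L$. Then $\varphi\vee\psi$ is valid.*

**Proof:** Suppose not. Then Lemma 3 applies to $y=\varphi+\psi$.

A valid weighting is superadditive: if a path $C$ is the union of disjoint paths $A$ and $B$, then $\psi(C)\ge\psi(A)+\psi(B)$. If $A$ or $B$ has weight 0, this is monotonicity. Otherwise validity gives $\psi(\bar C)=0$, so $\psi(C)=2$. Hence $y$ is superadditive too.

Let $P=[r,t]$ and let $s$ be tight for $t$. If $s>r$, then $\mu(P)\ge1/3$. If $s\le r$, then
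$$\mu(P)=\mu[s-1,t]-\mu[s-1,r]\ge\lambda\bigl(y[s,t]-y[s,r]\bigr)\ge\lambda y(P).$$
Together with Lemma 3(iii), this gives
$$\mu(P)\ge\min\{\tfrac13,\lambda y(P)\}\qquad\text{and}\qquad\mu(P)\ge\tfrac23-\lambda\bigl(4-y(P)\bigr).\tag{3}$$

Let $\theta$ be the point of the interval from $1/6$ to $1/3$ that is nearest to $\lambda$. For $y(P)=0,1,2,3,4$, the mass $\mu(P)$ is at least
$$0,\quad\theta,\quad\tfrac13,\quad\tfrac23-\theta,\quad\tfrac23,$$
respectively. For $\lambda\le1/6$ this follows from the second inequality in (3), and for $\lambda>1/6$ from the two together. In other words,
$$\mu(P)\ge(2\theta-\tfrac13)(\varphi\vee\psi)(P)+(\tfrac13-\theta)\,y(P).$$
The coefficients are nonnegative and not both zero. Summing over $\mathcal P$ yields
$$L\ge\mu(\mathcal P)>(2\theta-\tfrac13)\,3L+(\tfrac13-\theta)\,6L=L,$$
a contradiction. □

### 2.3. Merging paths

Members $B=[q,r]$ and $A=[r,t]$ of a family form a *mergeable pair* $(B,A)$ if $t-q\le n-1$. To *merge* them is to replace both by $B\cup A=[q,t]$. This preserves all edge loads, and a coloring of the new family gives a coloring of the old one.

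**Lemma 5.** *Suppose that every edge has load exactly $L$ in $\mathcal P$, that $k>3L/2$ is an integer, and that $\Psi(\mathcal P)\le2k$. If merging any one mergeable pair makes $\Psi$ exceed $2k$, then $\mathcal P$ has a $k$-coloring with at most two paths of each color.*

**Proof:** Put $N=\Psi(\mathcal P)$. Among the valid weightings with value $N$, let $\varphi$ have maximal support. A merge raises the value of a weighting by at most 2. Therefore
$$N\ge2k-1\ge3L\qquad\text{if }\mathcal P\text{ has a mergeable pair.}\tag{4}$$

*Claim. If $(B,A)$ is mergeable and $\varphi(A)=0$, then $\varphi(B)\le1\le\varphi(B\cup A)$.*

Put $C=B\cup A$, and let $\mathcal P'$ be the merged family. If the claim fails, then $\varphi(B)=\varphi(C)\in\{0,2\}$, and so $\varphi(\mathcal P')=N$. Among the valid weightings $\psi$ with $\psi(\mathcal P')\ge2k+1$, choose one that maximizes $\psi(\mathcal P)$. Put $\psi^+=\varphi\vee\psi$ and $\psi^-=\varphi\wedge\psi$.

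The values of $\varphi+\psi$ on $B$ and $C$ both lie in $\{0,1,2\}$ or both lie in $\{2,3,4\}$. The table then gives $\psi^\pm(C)\le\psi^\pm(B)+1$, so
$$\psi^\pm(\mathcal P')\le\psi^\pm(\mathcal P)+1.\tag{5}$$
As $\psi^-$ is valid, $\psi^-(\mathcal P')\le N+1$, and hence $\psi^+(\mathcal P')\ge2k>3L$. By (4), we also have $\varphi(\mathcal P')+\psi(\mathcal P')\ge4k>6L$. Lemma 4, applied to $\mathcal P'$, shows that $\psi^+$ is valid.

If the support of $\psi$ were contained in that of $\varphi$, then $\psi$ would agree with $\varphi$ wherever $\varphi$ is 0 and, by complementation, wherever $\varphi$ is 2. This would give $\psi(B)=\psi(C)$ and $\psi(\mathcal P')\le\psi(\mathcal P)\le2k$. So $\psi^+$ has strictly larger support than $\varphi$. The choice of $\varphi$ gives $\psi^+(\mathcal P)\le N-1$, and (5) gives $\psi^+(\mathcal P')\le N$. Since $\psi^-=\varphi+\psi-\psi^+$, we obtain $\psi^-(\mathcal P')\ge\psi(\mathcal P')$ and $\psi^-(\mathcal P)>\psi(\mathcal P)$. This contradicts the choice of $\psi$ and proves the claim.

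Now suppose that the lemma is false. By Lemma 2, some weighting $\omega$ has $\omega(\mathcal P)>2k$. By Lemma 1 we may replace $\omega$ by $\varphi\vee\omega$, so that its support contains that of $\varphi$. Note that $\omega$ is not valid. Apply Lemma 3 with $y=\infty$ on the support of $\varphi$, $y=1$ on the rest of the support of $\omega$, and $y=0$ elsewhere. Put
$$\theta=\min\{\lambda,\tfrac13\}>0,\qquad\tau=\theta\,\omega+(\tfrac13-\theta)\,\varphi.$$
There are five kinds of paths:

| $(\varphi,\omega)$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ |
|---|---|---|---|---|---|
| $\tau$ | $0$ | $\theta$ | $1/3$ | $2/3-\theta$ | $2/3$ |

Call a member $A$ *deficient* if $\mu(A)<\tau(A)$. By Lemma 3(ii) and (iii), deficient members are of kind $(0,1)$.

Since all edge loads are equal, as many members end at each node as start there. So we can give every member $A$ a *predecessor* that ends where $A$ starts, using each member as a predecessor exactly once.

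*Case 1: there is no mergeable pair.* Each member $A$ and its predecessor $B$ together cover the ring, so $\mu(A)+\mu(B)\ge1$. If $\omega(A)=\omega(B)=2$, this sum is at least $4/3$. Thus $\omega(A)+\omega(B)\le3\mu(A)+3\mu(B)$ always holds. Summing over $A$ gives $\omega(\mathcal P)\le3L<2k$, a contradiction.

*Case 2: there is a mergeable pair.* Let $A=[r,t]$ be deficient, with predecessor $B=[q,r]$. We show that
$$\mu(B)+\mu(A)\ge\tau(B)+\tau(A).\tag{6}$$
If $(B,A)$ is not mergeable, the left side is at least 1 and the right side is at most 1. Otherwise the claim gives $\tau(B)\le1/3$ and $y[q,t]=\infty$. Let $s$ be tight for $t$. Then $s>q$ because $y[s,t]$ is finite, and $s\le r$ because $\mu(A)<1/3$. Hence $y[s,t]=1$, and
$$\mu(B)+\mu(A)\ge\mu[s-1,t]=\tfrac13+\lambda\ge\tau(B)+\tau(A).$$

By (6), the predecessor of a deficient member is not deficient. So these pairs do not overlap, and every member outside them has $\mu\ge\tau$. Using (4) and $\omega(\mathcal P)>3L$, we conclude that
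$$L=\mu(\mathcal P)\ge\tau(\mathcal P)=\theta\,\omega(\mathcal P)+(\tfrac13-\theta)N>L,$$
again a contradiction. □

### 2.4. The whole algorithm

A maximum-weight set of disjoint paths can be found by trying each possible path through $e_n$, or none, and using dynamic programming on the remaining chain. By the equivalence of separation and optimization (Grötschel et al., 1988), $\chi^*$ is therefore computable in polynomial time.

**Algorithm: Coloring Paths in Rings (CPR)**

INPUT: a family $\mathcal P$ of load $L$ and an integer $k>3L/2$;

OUTPUT: a $k$-coloring of $\mathcal P$, or a report that none exists.

- **Step 1:** If $\chi^*(\mathcal P)>k$, report that there is no $k$-coloring and stop.
- **Step 2:** Add one-edge paths until every edge has load $L$.
- **Step 3:** While some pair can be merged so that $\chi^*$ remains at most $k$, merge it.
- **Step 4:** Find a maximum matching in the graph of disjoint pairs. Give one color to each matched pair and one to each unmatched path.
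- **Step 5:** Give each input path the color of the path into which it was merged.

**End of CPR**

**Theorem 6.** *Let $\mathcal P$ be a family of load at most $L$, and let $k>3L/2$ be an integer. The following are equivalent:*

(a) *$\mathcal P$ is $k$-colorable;*

(b) *$\chi^*(\mathcal P)\le k$;*

(c) *every subfamily of $\mathcal P$ without three disjoint paths is $k$-colorable;*

(d) *$\Psi(\mathcal P)\le2k$.*

*Moreover, algorithm* CPR *solves every such instance in polynomial time.*

**Proof:** Clearly (a) implies (b) and (c), and (b) implies (d) by (1). Applying (1) to the members in the support of a valid weighting shows that (c) implies (d).

Assume (d). We first check that Step 2 preserves it. A valid weighting that vanishes on all one-edge paths keeps its value. Suppose instead that $\psi$ is valid and positive on a one-edge path $\{e\}$. Every path of weight 2 contains $e$. The paths of positive weight that avoid $e$ meet pairwise and lie on a chain, so they share an edge. Hence the enlarged family has weight at most $2L+L<2k$.

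Next merge pairs for as long as this is possible with $\Psi\le2k$. By Lemma 5 the final family has a $k$-coloring with at most two paths of each color. This proves (a).

We now know that (b) and (d) are equivalent for every family of load at most $L$. So Step 3 performs exactly the process just described, and Step 4 uses at most $k$ colors. After Step 2 there are at most $nL$ paths, and each merge reduces their number. The running time is therefore polynomial. □

**Corollary 7.** *Every family of load $L$ can be colored in polynomial time with*
$$\max\{\lceil\chi^*\rceil,\ \lfloor3L/2\rfloor+1\}$$
*colors. This coloring is optimal whenever $\chi>3L/2$.*

By a theorem of Tao (2026), circular-arc graphs have equal chromatic and list chromatic numbers, so the same bound holds for the latter.

## 3. Approximation scheme for MPR

Cut the sequence $e_1,\dots,e_n$ into blocks of consecutive edges, called *cells*. We would like to describe a path only by the cells that it meets. This can change the chromatic number considerably, because two paths of the same color may enter the same cell. Theorem 6 implies that one such pair per color is enough.

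**Lemma 8.** *Let $\mathcal P$ be $k$-colorable, and suppose that each cell meets at most $h$ members, where $3h<2k-3$. Then $\mathcal P$ has a $k$-coloring, with at most two marked paths of each color, in which two paths of the same color meet a common cell only if both are marked.*

**Proof:** Subdivide every edge once. For $P\in\mathcal P$, let $\hat P$ be the union of the cells that $P$ meets. If this is the whole ring, remove from it one edge that is not in $P$. The paths $\hat P$ have load at most $h$. If two members $P$ and $P'$ meet a common cell, then $\hat P$ meets $P'$; in the exceptional case this holds because $P'$ has at least two edges.

Replace members $P$ by $\hat P$, one at a time, until no further replacement keeps the family $k$-colorable. Call the result $\mathcal Q$, and mark the members that were not replaced. Any $k$-coloring of $\mathcal Q$ gives the desired coloring, provided that no three marked paths are disjoint.

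Suppose that $A_1,A_2,A_3$ are marked and disjoint. By Theorem 6, for each $i$ some valid weighting $\psi_i$ has value at least $2k+1$ after $A_i$ is replaced by $\hat A_i$. Since $\Psi(\mathcal Q)\le2k$, we have $\psi_i(\hat A_i)>0$ and $\psi_i(\mathcal Q)\ge2k-1$. By Lemmas 1 and 4, $\psi_1\vee\psi_2$ has value at least $2k-2$ on $\mathcal Q$ and is valid. By the same lemmas, $\varphi=(\psi_1\vee\psi_2)\vee\psi_3$ has $\varphi(\mathcal Q)\ge2k-3>3h$ and is valid.

Apply Lemma 3 with $y=\infty$ on the support of $\varphi$, $y=1$ on the other paths that contain some $A_i$, and $y=0$ elsewhere. If $\varphi(\hat P)=1$, then $\mu(\hat P)\ge1/3$. If $\varphi(\hat P)=2$, then $\hat P$ meets every $\hat A_i$. So $P$ shares a cell with every $A_i$, and $\hat P$ meets every $A_i$. The complement of $\hat P$ then has $y=0$, and $\mu(\hat P)\ge2/3$. Therefore
$$\varphi(\mathcal Q)\le\sum_{P\in\mathcal P}\varphi(\hat P)\le3\sum_{P\in\mathcal P}\mu(\hat P)\le3h,$$
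a contradiction. □

The marked pairs will be chosen by solving a matching problem with budgets. Randomized schemes for this problem are known (Chekuri et al., 2011). We include a deterministic argument for the case that we need. It uses the idea of patching matchings, as in that paper and in Grandoni et al. (2014).

**Lemma 9.** *Fix positive integers $r$ and $q$. Suppose that the edges of a multigraph have nonnegative profits and are divided into $r$ classes, each with an upper bound on the number of edges that may be chosen from it. One can find in polynomial time a matching that obeys the bounds and has at least $1-1/q$ times the optimal profit.*

**Proof:** Let $p^*$ be the optimum, and put $\ell=2q(r+1)$ and $d=8qr(r+1)\ell$. Guess the $d$ most profitable edges of an optimal matching; smaller matchings can be enumerated. Remove these edges, the edges adjacent to them, and all edges more profitable than the least of them, and reduce the bounds accordingly. Every remaining edge has profit at most $p^*/d$.

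Optimize over the matching polytope with the $r$ bounds added, and express the solution as a convex combination of matchings (Grötschel et al., 1988). By Carathéodory's theorem, a combination of at most $r+2$ of them has the same profit and class counts.

Consider a combination $\beta M+(1-\beta)M'$ of two matchings. Keep $M\cap M'$. Divide each path or cycle of $M\triangle M'$ that has at least $\ell$ edges into blocks of between $\ell$ and $2\ell-1$ consecutive edges. From each block, delete the edge that contributes least to the profit of the combination. This loses at most a fraction $1/\ell$ of the profit and leaves components with fewer than $4\ell$ edges.

For each component $C$, give its $M$-edges a weight $\xi_C$ between 0 and 1 and its $M'$-edges the weight $1-\xi_C$. Maximize the profit subject to no class count exceeding that of the combination. The choice $\xi\equiv\beta$ is feasible, and an optimal vertex has at most $r$ fractional coordinates. Discarding those components gives a matching, at a further loss of at most $4r\ell p^*/d$.

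After at most $r+1$ such steps only one matching remains. Together with the guessed edges, its profit is at least
$$\Bigl(1-\frac{r+1}{\ell}-\frac{4r(r+1)\ell}{d}\Bigr)p^*=\Bigl(1-\frac1q\Bigr)p^*.\qquad\square$$

Now assume that $c_j<2k/3$ for all $j$. Fix $0<\varepsilon<1$ and put $q=\lceil4/\varepsilon\rceil$. Number the nodes so that $\kappa=c_n$ is the least capacity. We use three elementary facts.

**(F1)** If colors are ignored and only routes avoiding $e_n$ are allowed, an optimal selection can be found in polynomial time. This is the chain problem of Li et al. (2005). Its constraint matrix is an interval matrix and hence totally unimodular.

**(F2)** For bounded $k$ and arbitrary capacities, MPR can be solved exactly in polynomial time. Enumerate the routes through $e_n$ together with their colors. Then scan the other edges by dynamic programming, recording which route occupies each color.

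**(F3)** If $\kappa\le k/3$, every family within the capacities is $k$-colorable. The paths through $e_n$ need at most $\kappa$ colors, and the others need at most $\max_jc_j$.

If $\kappa<4q$, we can solve the problem exactly. Either $k<12q$ and (F2) applies, or (F3) applies and we enumerate the routes through $e_n$ and use (F1). So assume that $\kappa\ge4q$. Call the instance *loose* if $\kappa\le k/3$. Define constants
$$\eta_0=1,\qquad\eta_{i+1}=\eta_i/(18q^2),\qquad g=9q/\eta_q.$$

Suppose that some requests have been declared *high* and the others *low*, and that the ring has been cut into at most $g$ cells. Let $Z=\{e_n\}$ if the instance is loose, and let $Z$ consist of the last edges of all cells otherwise.

A *piece* is a route of one high request, or a pair of disjoint routes of two high requests. Its *type* $T$ records, for each cell $X$, the number $T(X)$ of its paths that meet $X$. There are at most $3^g$ types. A *plan* prescribes a number $b_T\in\{0,\dots,m\}$ of pieces of each type. It reserves the capacity $h_X=\sum_Tb_TT(X)$ in cell $X$. A plan is *admissible* if

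1. $h_X\le c_j$ whenever $e_j\in X$, and
2. either the instance is loose, or the prescribed pieces can be divided into at most $k$ groups so that no two pieces of a group meet a common cell.

The second condition depends only on types. It can be tested by enumerating the number of groups of each of the boundedly many possible compositions.

**Algorithm: Approximation Scheme for Rings (ASR)**

INPUT: an instance of MPR with $4q\le c_j<2k/3$ for all $j$;

OUTPUT: a $k$-colorable routing of some requests within the capacities.

- **Step 1:** Sort the requests by decreasing profit. For each choice of an initial segment as the high requests, each division into at most $g$ cells, and each admissible plan, do the following.
  - **Step 1.1:** Form a multigraph on the high requests with one edge for each piece. A one-path piece joins its request to a new vertex. Use Lemma 9 to choose pieces, at most $b_T$ of each type $T$.
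  - **Step 1.2:** Use (F1) to choose an optimal set of low requests, with routes avoiding $Z$ and with capacity $c_j-h_X$ on each $e_j\in X$.
- **Step 2:** Output the most profitable union of the two choices.

**End of ASR**

**Theorem 10.** *MPR has a deterministic polynomial-time approximation scheme on the instances in which every capacity is less than $2k/3$.*

**Proof:** The case $\kappa<4q$ was settled above, and algorithm ASR runs in polynomial time for fixed $q$.

Each union respects the capacities. If the instance is loose, it is $k$-colorable by (F3). Otherwise color the pieces according to their groups. At most $h_X$ colors then appear in cell $X$. Each low route lies inside one cell, and those inside $X$ lie on a chain and have load at most $k-h_X$. They can be colored with the remaining colors.

To bound the profit, start from an optimal solution, of profit $OPT$. We delete paths in three stages.

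First we create spare capacity. As in Antoniadis et al. (2011), unroll the paths onto a line, so that each edge of the ring has at most two copies. Give every path the fractional value $1-1/q$ and round the resulting loads on the line upward. By total unimodularity, some subfamily within these rounded loads has profit at least $(1-1/q)OPT$. Its load on $e_j$ is at most
$$(1-1/q)c_j+2\le c_j-\kappa/(2q).\tag{7}$$

Second, for some $i\in\{0,\dots,q-1\}$, the paths whose profit $p$ satisfies $\eta_{i+1}\le p\kappa/OPT<\eta_i$ have total profit at most $OPT/q$. Delete them. Declare a request high if its profit is at least $\eta_iOPT/\kappa$. The solution has at most $\kappa/\eta_i$ high paths. Cut the ring greedily into cells, so that the interior nodes of each cell carry at most $\kappa/(4q)$ endpoints of these paths in total. The number of cells is at most $8q/\eta_i+1\le9q/\eta_i\le g$.

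Third, delete the low paths that meet $Z$. Every edge of $Z$ has capacity at most $2\kappa$, because in an instance that is not loose all capacities are below $2k/3<2\kappa$. The loss is at most
$$\frac{9q}{\eta_i}\cdot2\kappa\cdot\frac{\eta_{i+1}OPT}{\kappa}=\frac{OPT}{q}.$$

The remaining profit is at least $(1-3/q)OPT$. Let $h_X$ be the number of high paths that meet $X$. A path that meets $X$ and misses an edge of $X$ has an endpoint in the interior of $X$. So by (7), for each $e_j\in X$, the load of the low paths on $e_j$ plus $h_X$ is at most $c_j-\kappa/(4q)\le c_j-1$.

If the instance is loose, let each high path be a piece. Otherwise apply Lemma 8 to the high paths with $h=\max_jc_j-1$, which satisfies $3h<2k-3$. Let the marked paths of each color form one piece, and let every unmarked path be a piece. The color classes then serve as groups. In both cases the numbers of pieces form an admissible plan with reservations $h_X$, and the remaining low paths are feasible in Step 1.2. For this plan the algorithm obtains profit at least
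$$(1-1/q)(1-3/q)OPT\ge(1-\varepsilon)OPT.\qquad\square$$

**Corollary 11.** *For every fixed $\varepsilon>0$, MPR with arbitrary capacities has a deterministic polynomial-time $(3/2+\varepsilon)$-approximation algorithm.*

**Proof:** By (F2) we may assume that $k$ exceeds any given constant. Put $k'=\lceil2k/3\rceil-1$ and replace each $c_j$ by $\min\{c_j,k'\}$. The $k'$ most profitable color classes of an optimal solution remain feasible, and they carry at least a fraction $2/3-1/k$ of its profit. Apply Theorem 10. □

## 4. Sharpness of the threshold

Let $H$ be a graph with three independent parts $V_0,V_1,V_2$, indexed modulo 3. Assume that every vertex has equally many neighbors in the other two parts. Then any two parts are joined by the same number $h$ of edges.

Place $V_0,V_1,V_2$ around a ring in this order, with two extra nodes between consecutive parts. We call the three ring edges between $V_i$ and $V_{i+1}$ the *exit* of $V_i$, a *middle* edge, and the *entry* of $V_{i+1}$. For each edge $uv$ of $H$ with $u\in V_i$ and $v\in V_{i+1}$, take the path that starts at $u$ and ends at $v$. Each of these paths contains exactly one middle edge. Their load is $h$ on the middle edges and does not change at any node, so it is $h$ everywhere.

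In an $h$-coloring of these paths, every color must cover the ring exactly once. Its paths then correspond to a triangle of $H$. Conversely, every triangle gives three disjoint paths. So the paths are $h$-colorable if and only if the edges of $H$ can be partitioned into triangles.

Now add, for each $i$, $r$ copies of the path that runs from the entry of $V_i$ to the exit of $V_{i+1}$, both included. Call the whole family $\mathcal P(H,r)$. Each added path meets every other member, so the addition raises both $\chi$ and $\chi^*$ by $3r$. The load becomes $h+r$ on the middle edges and $L=h+2r$ on all the others.

**Theorem 12.**

(i) *For every even $L\ge30$, some family of load $L$ has $\chi>\chi^*=3L/2-15$.*

(ii) *For every fixed $\gamma<3/2$, deciding $k$-colorability is NP-complete for families of load $L$ with $k\ge\gamma L$. So is deciding whether all requests can be served in an instance of MPR with $k\ge\gamma\max_jc_j$.*

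**Proof:** (i) Take the triangulation of the projective plane with 6 vertices, 15 edges and 10 faces. Let these three sets be $V_0,V_1,V_2$, and join incident elements. The resulting graph $H$ satisfies our assumption with $h=30$. Its triangles are the 60 faces of the barycentric subdivision, and each of its edges lies in exactly two of them. Giving every triangle weight $1/2$ shows that $\chi^*(\mathcal P(H,0))=30$.

A partition into triangles would use exactly one of the two triangles at each edge. Orient the used triangles in the order $V_0,V_1,V_2$ and the others in the opposite order. This would orient the projective plane coherently, which is impossible. Thus $\mathcal P(H,r)$ has load $L=30+2r$ and $\chi>\chi^*=30+3r=3L/2-15$.

(ii) Both problems are in *NP*. Colbourn (1984) proved that it is *NP*-complete to decide whether the edges of a tripartite graph can be partitioned into triangles. Our assumption on neighbors is necessary for such a partition, so we may impose it. Put $k=h+3r$. Since $\gamma<3/2$, some $r=O(h)$ gives $k\ge\gamma(h+2r)$. The family $\mathcal P(H,r)$ is $k$-colorable exactly when the partition exists.

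For MPR, replace each path by the request joining its ends, and let each capacity equal the load of that edge in $\mathcal P(H,r)$. There are $3(h+r)$ requests, and the middle edges have total capacity $3(h+r)$. The original route of a request uses one middle edge, while the other route uses two. So serving all requests forces the original routes. □

## 5. Conclusion

For given paths in a ring, wavelength assignment is solvable in polynomial time when the number of wavelengths exceeds $3/2$ times the load, and it is *NP*-complete if only a smaller fixed ratio is guaranteed. Above the threshold, fractional and integral colorability coincide. This yields an approximation scheme for maximum-profit routing when all capacities are less than $2k/3$.

We have not determined whether the term $\lfloor3L/2\rfloor+1$ in Corollary 7 can be replaced by $\lfloor3L/2\rfloor$. Theorem 12 concerns exact solutions, and does not by itself rule out approximation schemes for larger capacities. It would also be interesting to extend Theorem 6 to requests whose routes are not given, with $L$ the least load of any routing.
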